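# Local convergence of the accelerated successive orthogonal projections method by means of a change of scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Martínez's local linear convergence theorem for the accelerated block Kaczmarz method, for a \(C^1\) system with nonsingular Jacobian at the solution. After division by the distance to the solution, one iteration extends continuously to distance zero, where it is a product of relaxed orthogonal projections. The theorem follows by compactness, with no perturbation estimates. The convergence factor and the ranges of the relaxation parameters are the original ones, and the Hölder condition on the Jacobian is not needed.

## 1. Introduction

Let \(D\subset\mathbb R^n\) be open and convex, and let \(F:D\to\mathbb R^n\) be continuously differentiable, with Jacobian matrix \(J(x)\). We are concerned with the approximation of a solution \(x^*\) of
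\[
F(x)=0
\]
at which \(J(x^*)\) is nonsingular.

Kaczmarz's method [3] solves a linear system by projecting onto its equations in turn. Its nonlinear versions, due to Tompkins, McCormick and others (see [4] for references), project onto the linearization of one block of equations at a time. Martínez [4] added a step along the line through the first and last points of each sweep, extending a scheme of De Pierro for linear systems. He showed that the resulting method converges locally and linearly, for arbitrary relaxation parameters in prescribed intervals.

For linear problems, this step selects the point of the line nearest to the solution. The same line search was studied by Gearhart and Koshy [2], Bauschke, Deutsch, Hundal and Park [1], Tam [7] and Rieger [5]. Linear convergence of a generalization, again for linear systems, is the subject of [8]. For the nonlinear theorem we know of no proof other than that of [4]. It rests on ten lemmas, whose proofs are not printed there. They track the distance between the nonlinear and the linearized sweep, and then compare three acceleration operators in pairs.

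Our argument avoids all these comparisons. We write the error as \(tv\), with \(\|v\|=1\), and divide the formulae of the method by \(t\). The new formulae make sense at \(t=0\), where they describe the method for the linearized system. A strict inequality at \(t=0\) then persists for small \(t\).

The reduction to the linearized system is already the plan of [4]. The linear facts we need are known (compare [4, Lemmas 3, 6 and 10(i)] and [2, 5]), and we prove them in one lemma. The change of scale is the familiar blow-up of a fixed point, and deducing stability from a homogeneous approximation is also a known principle (see, for example, [6]). Our contribution is to apply the change of scale to the whole iteration at once, so that no error term has to be estimated. No result from these references is used in the proof.

Section 2 describes the method and Section 3 contains the proof. Section 4 works out an example, and Section 5 gives some conclusions.

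### Notation

- \(\|\cdot\|\) is the Euclidean norm, or the induced matrix norm;
- \(B(x,\epsilon)\) is the open ball of radius \(\epsilon\) about \(x\);
- \(J_i(x)\) is the Jacobian matrix of the block \(F_i\), and \(H_i=J_i(x^*)\).

## 2. The method

### General hypotheses

Throughout, \(D\) is open and convex, \(F\in C^1(D)\), \(F(x^*)=0\), and \(J(x^*)\) is nonsingular. The components of \(F\) are arranged in blocks \(F_1,\dots,F_m\). Each component occurs in at least one block, and at most once in any given block. Consequently,
\[
\text{each }H_i\text{ has independent rows, and }H_1v=\dots=H_mv=0\text{ only if }v=0. \tag{1}
\]
We fix \(\delta\in(0,1]\) and put \(W=[\delta,2-\delta]^m\).

### Basic definitions

Given \(x\in D\) and \(w\in W\), a sweep starts at \(x_0=x\) and computes, for \(i=1,\dots,m\),
\[
u_i=-w_i\big[J_i(x_{i-1})J_i(x_{i-1})^T\big]^{-1}F_i(x_{i-1}),\qquad
x_i=x_{i-1}+J_i(x_{i-1})^Tu_i. \tag{2}
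\]
The accelerated point is \(A(x,w)=x+\lambda(x_m-x)\), where
\[
\lambda=-\sum_{i=1}^m\langle F_i(x),u_i\rangle\big/\|x_m-x\|^2 .
\]
Its relaxed form, for \(\xi\in[0,2]\), is
\[
A_R(x,w,\xi)=x_m+\xi\,[A(x,w)-x_m]=x_m+\xi(\lambda-1)(x_m-x). \tag{3}
\]
At \(x=x^*\) one sets \(\lambda=0\), so that \(A_R(x^*,w,\xi)=x^*\).

Let \(P_i=H_i^T(H_iH_i^T)^{-1}H_i\) be the orthogonal projector onto the row space of \(H_i\), and define
\[
T_w=(I-w_mP_m)\cdots(I-w_1P_1),\qquad
\alpha=\max_{w\in W,\ \|v\|=1}\|T_wv\|.
\]
The linearized sweep of [4] maps the error \(x-x^*\) to \(T_w(x-x^*)\). Hence \(\alpha\) is the smallest constant admissible in [4, Lemma 3], which is where the factor in the theorem of [4] is defined.

## 3. A local convergence theorem

In the proofs we translate the variables so that \(x^*=0\).

### Some auxiliary functions

On the open set of pairs \((t,y)\in\mathbb R\times\mathbb R^n\) with \(ty\in D\), define the continuous functions
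\[
G_i(t,y)=\int_0^1J_i(sty)\,y\,ds .
\]
They satisfy \(tG_i(t,y)=F_i(ty)\) and \(G_i(0,y)=H_iy\). Starting from \(y_0=v\), put
\[
\begin{aligned}
z_i&=-w_i\big[J_i(ty_{i-1})J_i(ty_{i-1})^T\big]^{-1}G_i(t,y_{i-1}),\\
y_i&=y_{i-1}+J_i(ty_{i-1})^Tz_i\qquad(i=1,\dots,m),\\
d&=y_m-v,\qquad \mu=-\sum_{i=1}^m\langle G_i(t,v),z_i\rangle\big/\|d\|^2,\\
\Phi(t,v,w,\xi)&=y_m+\xi(\mu-1)d .
\end{aligned}\tag{4}
\]
We regard \(\Phi\) as defined at every point of \(\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R\) where these operations can be performed. This means that each \(ty_{i-1}\) lies in \(D\), each bracket is invertible, and \(d\ne0\). As a finite composition of continuous maps with open domains, *\(\Phi\) is continuous and has an open domain*.

Formulae (4) are (2)–(3) divided by \(t\). Indeed, if \(\Phi\) is defined at \((t,v,w,\xi)\), \(t>0\) and \(x=tv\), then successively \(u_i=tz_i\), \(x_i=ty_i\) and \(\lambda=\mu\). Thus \(A_R\) is well defined at \((tv,w,\xi)\), and
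\[
A_R(tv,w,\xi)=t\,\Phi(t,v,w,\xi). \tag{5}
\]

Let \(K\) be the compact set of triples \((v,w,\xi)\) with \(\|v\|=1\), \(w\in W\) and \(\xi\in[0,2]\).

**Lemma.** *We have \(\alpha<1\). Moreover, \(\Phi\) is defined on \(\{0\}\times K\) and satisfies \(\|\Phi\|\le\alpha\) there.*

**Proof.** For an orthogonal projector \(P\) and a real number \(\omega\),
\[
\|(I-\omega P)y\|^2=\|y\|^2-\omega(2-\omega)\|Py\|^2. \tag{6}
\]
At \(t=0\), the brackets in (4) are invertible by (1), and \(y_i=(I-w_iP_i)y_{i-1}\). By (6), each of these steps either leaves the vector unchanged or strictly shortens it. If all of them left \(v\) unchanged, we would have \(H_iv=H_iP_iv=0\) for every \(i\), contrary to (1). So \(\|T_wv\|=\|y_m\|<\|v\|=1\). Therefore \(\alpha<1\). Also \(d\neq0\), so \(\Phi\) is defined.

Since \(d=\sum_iH_i^Tz_i\), we have \(\mu\|d\|^2=-\sum_i\langle H_iv,z_i\rangle=-\langle v,d\rangle\). Hence \((1-\mu)\|d\|^2=\langle y_m,d\rangle\), that is,
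\[
\Phi(0,v,w,\xi)=(I-\xi P)\,y_m,\qquad P=dd^T/\|d\|^2. \tag{7}
\]
The acceleration is thus one more relaxed projection, and (6) gives \(\|\Phi\|\le\|y_m\|\le\alpha\). ∎

**Theorem** (Martínez [4]). *Assume the general hypotheses of Section 2. For each \(\theta>0\) there is \(\epsilon>0\) with the following properties.*

(i) *For all \(x\in B(x^*,\epsilon)\), \(w\in W\) and \(\xi\in[0,2]\), the point \(A_R(x,w,\xi)\) is well defined and*
\[
\|A_R(x,w,\xi)-x^*\|\le(\alpha+\theta)\|x-x^*\|. \tag{8}
\]

(ii) *For any \(x^0\in B(x^*,\epsilon)\) and any choices \(w^k\in W\), \(\xi^k\in[0,2]\), the sequence \(x^{k+1}=A_R(x^k,w^k,\xi^k)\) is well defined and converges to \(x^*\). If no \(x^k\) equals \(x^*\), then*
\[
\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\le\alpha .
\]

**Proof.** Decreasing \(\theta\) if necessary, we may suppose that \(\alpha+\theta<1\).

The set on which \(\Phi\) is defined and \(\|\Phi\|<\alpha+\theta\) is open. By the Lemma it contains the compact set \(\{0\}\times K\), so it contains \([0,\epsilon)\times K\) for some \(\epsilon>0\). For \(0<\|x\|<\epsilon\), take \(t=\|x\|\) and \(v=x/t\) in (5). This proves (i), the case \(x=0\) being trivial.

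By (i), the iterates stay in \(B(0,\epsilon)\) and \(\|x^k\|\le(\alpha+\theta)^k\|x^0\|\to0\). For any \(\theta'>0\) they therefore eventually lie in the ball that (i) provides for \(\theta'\). The upper limit is then at most \(\alpha+\theta'\), and (ii) follows. ∎

## 4. An example

We return to the system used as an illustration in [4, Section 2]:
\[
F(a,b)=\big(10(b-a^2),\ 1-a\big)^T,\qquad x^*=(1,1).
\]
Take one equation per block and \(\delta=1\), so that \(w=(1,1)\). Then \(H_1=(-20,10)\), \(H_2=(-1,0)\), and
\[
T_wv=\big(0,\ \tfrac25(v_1+2v_2)\big)^T,\qquad \alpha=2/\sqrt5 .
\]
The worst-case factor reported in [4] is approximately \(0.895\), close to this value.

For \(v=(1,2)^T/\sqrt5\), the vector \(T_wv\) has norm \(\alpha\) and is orthogonal to \(d=T_wv-v\). By (7), \(\|\Phi(0,v,w,\xi)\|=\alpha\) for every \(\xi\). By (5) and the continuity of \(\Phi\), the constant \(\alpha\) in (8) cannot be lowered for this system, even when \(\xi=1\).

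Formula (7) also shows that \(\Phi(0,v,w,1)\) vanishes at the independent vectors \((0,1)^T\) and \((2,-1)^T/\sqrt5\). It does not vanish at \((1,2)^T/\sqrt5\), so it is not the restriction of a linear map. Hence \(A(\cdot,w)\) is not differentiable at \(x^*\), and the usual criterion on the spectral radius of the derivative cannot take the place of the argument above.

## 5. Conclusions

The theorem of [4] follows from the projection identity (6) and the continuity of the single map \(\Phi\). The openness of the domain of \(\Phi\) shows that the sweep stays in \(D\), that its linear systems are solvable, and that the denominator of \(\lambda\) is nonzero. Its continuity near \(\{0\}\times K\) gives the convergence factor, uniformly in all the relaxation parameters.

The hypothesis \(\|J(x)-J(x^*)\|\le C\|x-x^*\|^p\) of [4] was not used. Nonsingularity entered only through (1), so the same proof applies to an overdetermined \(C^1\) system with \(F(x^*)=0\) whose blocks satisfy (1). As in the original statement, no explicit value of \(\epsilon\) is given.
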